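# The number of pencil selection strategies needed for the canonical polyadic decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical polyadic decomposition (CPD) of a rank $R$ tensor of size $R\times R\times K$ is commonly computed from the generalized eigenvalue decomposition (GEVD) of a subpencil. This requires a subpencil with $R$ distinct eigenvalues, and standard rules for choosing one can fail even without noise. We ask how many rules, each continuous in the tensor, are needed so that one of them always succeeds.

For $K=R\ge3$ the answer is exactly $\binom R2+1$ over $\mathbb C$, and also over $\mathbb R$ when $R$ is odd. Any shorter list fails on a tensor with orthonormal factors. Over $\mathbb R$, a list of this length can even produce equally spaced eigenvalues. For all $3\le K\le R$ the answer has order $RK$. For real rules that are invariant under orthogonal changes of basis in the first two modes, it is asymptotic to $RK-K^2/2$ as $K\to\infty$. In contrast, recursive eigenspace splitting needs at most $R-1$ subpencils in exact arithmetic, provided that it also splits singular ones.

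## 1. Introduction

The CPD writes a tensor as a shortest sum of rank one terms. When two factor matrices are invertible, it can be found by linear algebra: one forms two linear combinations of the slices and computes the generalized eigenvectors of this pair [12, 16]. The outcome depends on the pair. Beltrán, Breiding and Vannieuwenhoven [3] proved that the method is unstable when the two combinations are fixed in advance.

Implementations therefore choose the subpencil after looking at the tensor, usually from its multilinear singular value decomposition (MLSVD). Evert, Vandecappelle and De Lathauwer [8, Section 4.4] give a noiseless $3\times3\times3$ tensor which defeats this choice, and assert that no fixed selection strategy solves every problem. This is one motivation for their generalized eigenspace decomposition (GESD), which splits the tensor recursively using several subpencils.

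Their example leaves open a simpler repair: when one strategy fails, try another. Perhaps two or three well-designed strategies cover all cases. In this article we ask how many are needed.

We allow any rule which is continuous on its domain, however expensive. For $R\times R\times R$ tensors with $R\ge3$, we show that exactly $\binom R2+1$ strategies are needed over $\mathbb C$, and over $\mathbb R$ for odd $R$. In the format of the example in [8], three strategies never suffice and four do. Ill-conditioning plays no part: every shorter list fails on a tensor with orthonormal factors. We also determine the order of growth for every format with $3\le K\le R$, and the leading term for real invariant strategies as $K\to\infty$.

### 1.1. Notation and definitions

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $3\le K\le R$. We write $[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_r\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r$, and $\cdot_i$ denotes the mode-$i$ product. Over $\mathbb R$, "unitary" means orthogonal.

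Let $\mathscr X$ be the set of tensors $\mathcal T=[\![\mathbf A,\mathbf B,\mathbf C]\!]\in\mathbb K^{R\times R\times K}$ in which $\mathbf A,\mathbf B$ are invertible and $\mathbf C\in\mathbb K^{K\times R}$ has rank $K$ and pairwise linearly independent columns. These are the compressed tensors to which GEVD applies. The lines spanned by the $\mathbf c_r$ are the **joint generalized eigenvalues** (JGE values) of $\mathcal T$. For $K=R$, call $\mathcal T$ **orthogonal** if all three factors can be taken unitary.

A rank two matrix $\mathbf V=(\mathbf v_1\ \mathbf v_2)\in\mathbb K^{K\times2}$ gives the **subpencil** $\mathcal T\cdot_3\mathbf V^{\mathrm T}$, with slices
$$\mathbf S_i=\mathbf A\operatorname{diag}(\mathbf v_i^{\mathrm T}\mathbf C)\mathbf B^{\mathrm T},\qquad i=1,2.$$
It is regular exactly when no $\mathbf V^{\mathrm T}\mathbf c_r$ vanishes, and its eigenvalues are then the lines spanned by these vectors. Put $[\mathbf c,\mathbf c']=\det(\mathbf V^{\mathrm T}\mathbf c\ \ \mathbf V^{\mathrm T}\mathbf c')$. The subpencil is regular with $R$ distinct eigenvalues if and only if
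$$[\mathbf c_r,\mathbf c_s]\ne0\qquad\text{for all }r\ne s.\tag{1.1}$$
In this case its eigenvectors are the columns of $\mathbf B^{-\mathrm T}$, up to order and scaling. Condition (1.1) depends only on the JGE values and on the plane $\operatorname{ran}\mathbf V$, a point of the Grassmannian $\mathrm{Gr}=\mathrm{Gr}(2,\mathbb K^K)$.

### 1.2. Pencil selection strategies

A **strategy** is a continuous map from an arbitrary subset of $\mathscr X$ to $\mathrm{Gr}$. It **solves** $\mathcal T$ if it is defined at $\mathcal T$ and its value satisfies (1.1). It is **invariant** if its domain and values are unchanged by unitary transformations of modes one and two. Invariance means that the choice of bases made when compressing these modes does not matter.

For example, the MLSVD rule is an invariant strategy on the set where the second and third mode-3 singular values differ. A rule for breaking a tie counts as a further strategy. So does a rule defined only where earlier ones have failed.

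Let $N(R,K)$ be the least number of strategies such that each tensor in $\mathscr X$ is solved by one of them. Define $N^{\rm inv}(R,K)\ge N(R,K)$ in the same way using invariant strategies. In particular, a deterministic program built from continuous operations and branches, which always returns a plane satisfying (1.1), has at least $N(R,K)$ execution paths.

#### 1.2.1. Related results

Counting the continuous pieces of an algorithm goes back to Smale [19] and Vassiliev [20], who used the genus of Schwarz [18] to study polynomial root finding. Our lower bounds use the standard tools of that theory. The genus of configuration spaces of points is studied in [14], and the binary trees of Section 4.2 are a known device, used for instance by Gromov [11].

The closest analogue we know is due to Dym, Lawrence and Siegel [7]. They show that point clouds have no continuous canonical ordering, and they build substitutes from lists of separating linear forms. The dimension count in our upper bound is of a kind familiar from phase retrieval [2]. Random linear combinations, which succeed almost surely, are analyzed for commuting matrices in [13]. We know of no earlier lower bound on the number of tensor-dependent pencil selection rules.

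### 1.3. Guide to the reader

Section 2 constructs lists of strategies which always succeed. Section 3 proves the lower bound for $K=R$, and Section 4 treats general $K$. Section 5 compares these counts with the requirements of GESD.

## 2. A list of strategies which always succeeds

The construction whitens the third factor matrix and then tries a fixed list of subpencils. For $\mathcal T\in\mathscr X$, scale the columns of $\mathbf A$ and $\mathbf B$ to unit length and set
$$\mathbf H(\mathcal T)=\mathbf C\mathbf C^{\mathrm H},\qquad \hat{\mathbf C}=\mathbf H(\mathcal T)^{-1/2}\mathbf C .$$
The matrix $\hat{\mathbf C}$ has orthonormal rows.

**Theorem 2.1.** *Let $D=RK-K(K+1)/2$. For almost all $\mathbf V_0,\dots,\mathbf V_D\in\mathbb K^{K\times2}$, the maps*
$$\mathcal T\mapsto\operatorname{ran}\big((\mathbf H(\mathcal T)^{-1/2})^{\mathrm T}\mathbf V_\ell\big),\qquad \ell=0,\dots,D,$$
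*are invariant strategies defined on all of $\mathscr X$, and each tensor is solved by one of them. Hence $N^{\rm inv}(R,K)\le D+1$.*

*Proof.* Fix $\mathcal T_0\in\mathscr X$ and a matrix $\mathbf V$ satisfying (1.1) for it. For nearby $\mathcal T\in\mathscr X$, the subpencil still has $R$ distinct eigenvalues, so its eigenvectors $\mathbf z_r$ can be chosen continuously. We may take $\mathbf B=(\mathbf z_1\cdots\mathbf z_R)^{-\mathrm T}$, and then $\mathcal T\cdot_2\mathbf z_r^{\mathrm T}=\mathbf a_r\mathbf c_r^{\mathrm T}$. Thus the rank one terms are unique and locally continuous in $\mathcal T$. It follows that $\mathbf H$ is well defined and continuous. It is positive definite and invariant.

The $\ell$th strategy solves $\mathcal T$ exactly when $\mathbf V_\ell$ satisfies (1.1) for $\hat{\mathbf C}$. Let $\beta=\dim_{\mathbb R}\mathbb K$. Let $\mathscr P$ be the semialgebraic set of $R$-tuples of distinct lines spanned by the columns of a $K\times R$ matrix with orthonormal rows.

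Over $\mathbb R$, matrices with orthonormal rows form a manifold of dimension $D$. Over $\mathbb C$, they form a manifold of real dimension $2RK-K^2$, and the $R$ phases of the columns do not affect the lines. Since $R\ge K$, in both cases
$$\dim_{\mathbb R}\mathscr P\le\beta D.$$

For a fixed element of $\mathscr P$, the matrices violating (1.1) form the zero set of a nonzero polynomial over $\mathbb K$, of real codimension at least $\beta$. Consider all pairs consisting of an element of $\mathscr P$ and a list of $D+1$ matrices which all fail for it. This semialgebraic set has dimension at most
$$\beta D+(D+1)(2K\beta-\beta)<(D+1)\,2K\beta .$$
Its projection to the space of lists therefore has measure zero. ∎

The same count, applied to all tuples of distinct lines, shows that $R(K-1)+1$ generic *constant* strategies suffice. These require no computation. The shorter list in Theorem 2.1 for large $K$ is defined through the CPD, and serves to show that our lower bounds are sharp.

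### 2.1. Equally spaced eigenvalues over $\mathbb R$

For $K=R$ we have $D=\binom R2$. Over $\mathbb R$, the same number of strategies can deliver the largest possible separation.

**Proposition 2.2.** *Let $\mathbb K=\mathbb R$ and $K=R$. There are $\binom R2+1$ open sets covering $\mathscr X$, each with a continuous choice of $\mathbf V$ for which consecutive eigenvalues of the subpencil are at angle $\pi/R$. On orthogonal tensors, $\mathbf V$ has orthonormal columns.*

*Proof.* Let $M$ be the quotient of $O(R)$ by signed permutations of the columns. It is a closed manifold of dimension $D$, and the class of $\hat{\mathbf C}$ in $M$ is continuous in $\mathcal T$.

Triangulate $M$. For $0\le k\le D$, let $U_k$ be the union of the open stars, in the barycentric subdivision, of the barycenters of the $k$-simplices. These stars are disjoint and contractible, so the covering $O(R)\to M$ has a continuous section $\mathbf Q_k$ over $U_k$. The sets $U_k$ cover $M$.

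Let $\boldsymbol\Theta\in\mathbb R^{R\times2}$ have rows $\sqrt{2/R}\,(\cos(\pi r/R),\sin(\pi r/R))$. When the class of $\hat{\mathbf C}$ lies in $U_k$, take $\mathbf V=\mathbf H^{-1/2}\mathbf Q_k\boldsymbol\Theta$. Then $\mathbf V^{\mathrm T}\mathbf C$ equals $\boldsymbol\Theta^{\mathrm T}$ up to a signed permutation of columns. Finally, $\boldsymbol\Theta^{\mathrm T}\boldsymbol\Theta=\mathbf I$, and $\mathbf H=\mathbf I$ on orthogonal tensors. ∎

## 3. The number of strategies for cubic tensors

We now state our main result.

**Theorem 3.1.** *Let $K=R\ge3$. Over $\mathbb C$ put $q=1$, and over $\mathbb R$ let $q$ be the largest power of two dividing $R$. For any $\binom R2+1-q$ strategies there is an orthogonal tensor which none of them solves. Consequently,*
$$\binom R2+2-q\ \le\ N(R,R)\ \le\ N^{\rm inv}(R,R)\ \le\ \binom R2+1 .$$
*In particular, $N(R,R)=N^{\rm inv}(R,R)=\binom R2+1$ over $\mathbb C$, and over $\mathbb R$ when $R$ is odd.*

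For real orthogonal tensors of odd rank, this and Proposition 2.2 give an abrupt transition. With $\binom R2$ strategies, no separation of the eigenvalues can be guaranteed. With one more, the optimal chordal separation $\sin(\pi/R)$ can be guaranteed.

The idea of the proof is that a successful subpencil identifies the plane spanned by any two JGE values with the plane spanned by any other two. As the JGE values move, these planes form vector bundles which twist in different ways. Their characteristic classes measure how many pieces are needed before the bundles can agree on each piece.

We first show that strategies may be assumed to have open domains. This type of reduction is known for sectional category [10].

**Lemma 3.2.** *Let $M$ be a metric space and $\mathscr G\subset M\times\mathrm{Gr}$ an open set. Suppose that a continuous map $E:S\to\mathrm{Gr}$, defined on a subset $S\subset M$, has its graph in $\mathscr G$. Then some open set $U\supset S$ also carries a continuous map to $\mathrm{Gr}$ with graph in $\mathscr G$.*

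*Proof.* Embed $\mathrm{Gr}$ in a Euclidean space, and let $\rho$ be a retraction onto it from an open neighborhood. For $m\in S$, choose an open ball $O_m$ about $E(m)$ in this neighborhood and a radius $\delta_m>0$ such that
$$B(m,2\delta_m)\times\rho(O_m)\subset\mathscr G,\qquad E\big(S\cap B(m,2\delta_m)\big)\subset O_m .$$
Let $U=\bigcup_mB(m,\delta_m)$, with a locally finite subordinate partition of unity $(\varphi_m)$.

Given $x\in U$, choose $m_*$ with the largest radius among the finitely many $m$ for which $\varphi_m(x)>0$. All these $m$ lie in $B(m_*,2\delta_{m_*})$, so $\sum_m\varphi_m(x)E(m)\in O_{m_*}$. Applying $\rho$ to this sum gives the required map. ∎

By a **family** we mean a compact manifold $M$ together with a set of $R$ distinct lines in $\mathbb K^K$ depending continuously on $m\in M$. Call an open set $U\subset M$ **resolved** if there is a continuous map $E:U\to\mathrm{Gr}$ satisfying (1.1) at each point. Since (1.1) is an open condition, Lemma 3.2 has the following consequence. If $N$ strategies solve all tensors in the image of a continuous map $M\to\mathscr X$, then $M$ is covered by $N$ resolved sets.

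A **secant bundle** of a family is a rank two subbundle of $M\times\mathbb K^K$ whose fiber at each point is spanned by two of the $R$ lines.

**Lemma 3.3.** *Over a resolved set, all secant bundles are isomorphic.*

*Proof.* View $E$ as a rank two bundle over $U$, and let $P$ be a secant bundle. By (1.1), the pairing $(\mathbf v,\mathbf c)\mapsto\mathbf v^{\mathrm T}\mathbf c$ is nondegenerate on each $E(m)\times P(m)$. Hence $P|_U\cong E^*$. ∎

We use two standard facts from topology. For a $\mathbb K$-vector bundle $P$, let $\kappa(P)$ be its first Stiefel–Whitney class if $\mathbb K=\mathbb R$ and its first Chern class if $\mathbb K=\mathbb C$. This class is additive under direct sums [17].

**(F1)** If open sets $U_1,\dots,U_N$ cover $M$ and a cohomology class $\xi_\ell$ restricts to zero on $U_\ell$ for each $\ell$, then $\xi_1\cdots\xi_N=0$ [18].

**(F2)** Let $\mathrm{Fl}_n$ be the manifold of ordered $n$-tuples of mutually orthogonal lines in $\mathbb K^n$. Let $L_1,\dots,L_n$ be the corresponding line bundles and put $x_j=\kappa(L_j)$. Use coefficients in $\mathbb F_2$, or alternatively in $\mathbb Q$ when $\mathbb K=\mathbb C$. Then $H^*(\mathrm{Fl}_n)$ is the polynomial ring in the $x_j$ modulo the elementary symmetric polynomials [4, 5]. The monomials $\prod_jx_j^{\alpha_j}$ with $0\le\alpha_j\le j-1$ form a basis [1]. In particular, some product of $\binom n2$ of the $x_j$ is nonzero.

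### 3.1. Proof of Theorem 3.1

The upper bound is Theorem 2.1. For the lower bound, map $\mathrm{Fl}_R$ to $\mathscr X$ by
$$\mathcal T=\sum_{r=1}^R\mathbf e_r\otimes\overline{\mathbf c_r}\otimes\mathbf c_r,\tag{3.1}$$
where $\mathbf c_r$ is a unit vector on the $r$th line. The tensor does not depend on the choice of these unit vectors, and it is orthogonal.

Suppose that $N$ strategies solve all tensors (3.1). Then $\mathrm{Fl}_R$ is covered by $N$ resolved sets. Given $r\ne s$, choose a third index $k$ and apply Lemma 3.3 to $L_r\oplus L_k$ and $L_s\oplus L_k$. We obtain
$$x_r-x_s=0\quad\text{on every resolved set.}\tag{3.2}$$

First let $\mathbb K=\mathbb C$ and use rational coefficients. Since $\sum_sx_s=0$, we have $Rx_r=\sum_s(x_r-x_s)$. Thus every $x_r$ vanishes on every resolved set. By (F1), each product of $N$ of the $x_r$ is zero, and (F2) gives $N>\binom R2$.

Now let $\mathbb K=\mathbb R$ and use coefficients in $\mathbb F_2$. Put $y=x_R$ and $z_r=x_r+y$. By (F2), $\prod_r(t+x_r)=t^R$ as polynomials in an indeterminate $t$. Replacing $t$ by $t+y$ gives
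$$\prod_r(t+z_r)=(t+y)^R.$$
The integer $\binom Rq$ is odd. Comparing coefficients of $t^{R-q}$ therefore shows that $y^q$ is a homogeneous polynomial of degree $q$ in the $z_r$.

Hence the cohomology ring is spanned by monomials in $y$ and the $z_r$ in which the exponent of $y$ is at most $q-1$. One such monomial of degree $\binom R2$ is nonzero. It contains at least $\binom R2+1-q$ factors $z_r$, and each of these vanishes on all resolved sets by (3.2). Now (F1) gives $N>\binom R2+1-q$. ∎

*Remark 3.4.* A common form of GEVD diagonalizes $\mathbf S_1^{-1}\mathbf S_2$. For this form, a strategy must return $\mathbf V$ itself, and success also requires $\mathbf S_1$ to be invertible. The count is then $\binom R2+1$ over both fields for every $R\ge3$. Indeed, Lemma 3.2 holds with $\mathbb K^{K\times2}$ in place of $\mathrm{Gr}$, and $\mathbf c\mapsto\mathbf v_1^{\mathrm T}\mathbf c$ trivializes each $L_r$ wherever the strategy succeeds. So every $x_r$ vanishes there, and (F1) and (F2) apply. The proof of Theorem 2.1 is unchanged, since the failing matrices still form a hypersurface.

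## 4. Tensors with fewer slices

We next allow $K<R$. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

**Theorem 4.1.** *Let $3\le K\le R$.*

*(a) Over either field,*
$$\frac{R(K-2)}6+1\le N(R,K)\le N^{\rm inv}(R,K)\le RK-\frac{K(K+1)}2+1.$$

*(b) Over $\mathbb R$,*
$$N^{\rm inv}(R,K)\ge\binom{K-1}2+(K-2)\big(R-K-\alpha(R-K)\big)+1.$$
*Hence, over $\mathbb R$, $N^{\rm inv}(R,K)=(1+o(1))(RK-K^2/2)$ as $K\to\infty$, uniformly in $R\ge K$.*

Recall that $R(K-1)+1$ constant strategies suffice. Thus, when $1\ll K\ll R$, real invariant strategies gain nothing to leading order by looking at the tensor.

Many copies of the family (3.1) cannot move independently in $\mathbb K^K$, because their lines would collide. We instead keep one copy in a hyperplane and arrange the remaining lines in separate clusters outside it, where they can exchange places. In both proofs we put $d=K-1\ge2$ and write $\mathbb K^K=\mathbb K\times\mathbb K^d$. We always include the columns
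$$\mathbf c_0=(1,\mathbf 0),\qquad\mathbf c_j=(0,\mathbf q_j),\quad j=1,\dots,d,\tag{4.1}$$
where the $\mathbf q_j$ are orthonormal. These columns ensure that $\mathbf C$ has rank $K$.

### 4.1. Proof of Theorem 4.1(a)

Only the lower bound remains. Let $s=\lfloor(R-K)/(2d)\rfloor$. Let $Y$ be the space of orthonormal bases of $\mathbb K^d$ modulo sign changes of the basis vectors, and put $M=\mathrm{Fl}_d\times Y^s$. Represent a point of $M$ by vectors $\mathbf q_j$ and $\mathbf u_{bj}$, with $1\le j\le d$ and $1\le b\le s$.

We form a tensor with block diagonal $\mathbf A$ and $\mathbf B$ as follows.

- The first block has size $d$ and contributes the terms $\mathbf e_j\otimes\overline{\mathbf q_j}\otimes(0,\mathbf q_j)$.
- For each $b$, a block of size $2d$ contributes the terms
$$(\mathbf e_j,\sigma\mathbf u_{bj})\otimes(\mathbf e_j,\sigma\mathbf u_{bj})\otimes(1,\mathbf p_{bj}+\sigma\mathbf u_{bj}),\qquad1\le j\le d,\quad\sigma=\pm1.$$
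- The remaining $R-d-2ds\ge1$ blocks have size one. Their third factors are fixed vectors $(1,\mathbf p)$, one of which is $\mathbf c_0$.

All points $\mathbf p_{bj}$ and $\mathbf p$ are fixed, at mutual distances of at least three. The columns of $\mathbf A$ are nonzero and orthogonal, as are those of $\mathbf B$. The columns of $\mathbf C$ are pairwise independent. Changing the sign of $\mathbf u_{bj}$ exchanges two terms. We have therefore defined a continuous map $M\to\mathscr X$.

Use coefficients in $\mathbb F_2$. Let $x_j$ and $y_{bj}$ be the classes $\kappa$ of the line bundles spanned by $\mathbf q_j$ and $\mathbf u_{bj}$. The natural map $M\to\mathrm{Fl}_d^{\,s+1}$ is injective on cohomology. Over $\mathbb R$ it is a homeomorphism. Over $\mathbb C$ it is an iterated circle bundle whose Euler classes, being first Chern classes of squares of line bundles, vanish modulo two. Injectivity then follows from the Gysin sequence [17]. By (F2) and the Künneth formula, some product of $(s+1)\binom d2$ of the classes $x_j,y_{bj}$ is nonzero.

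The pairs $\{\mathbf c_0,\mathbf c_j\}$, $\{\mathbf c_j,\mathbf c_k\}$ and $\{(1,\mathbf p_{bj}\pm\mathbf u_{bj})\}$ span secant bundles with classes $x_j$, $x_j+x_k$ and $y_{bj}$, respectively. On a resolved set these classes are all equal by Lemma 3.3, and so they are all zero. By (F1),
$$N(R,K)\ge(s+1)\binom d2+1.$$
Finally, $s+1\ge\max\{1,(R-d)/(2d)\}\ge R/(3d)$, which gives the claim. ∎

### 4.2. Proof of Theorem 4.1(b)

Here we use the fact that a real subpencil with distinct eigenvalues puts the JGE values in order. We construct a family of large dimension and show that it cannot be ordered continuously on a small number of pieces.

Write $n=R-K$ as a sum of $\alpha(n)$ distinct powers of two. For each summand, take a complete binary tree with that many leaves. Together the trees have $n-\alpha(n)$ internal nodes. Assign a unit vector $\mathbf u_w\in\mathbb R^d$ to every nonroot node $w$, with opposite vectors at siblings. Each leaf gives a column
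$$\Big(1,\ \mathbf p+\sum_w3^{-\operatorname{depth}(w)}\mathbf u_w\Big),\tag{4.2}$$
where the sum runs over the nonroot nodes on the path to the leaf and $\mathbf p$ is a fixed center for the tree. Choose the centers at distance at least two from each other and from zero. If the paths to two leaves of a tree first differ at depth $h$, their columns are at distance at least
$$2\cdot3^{-h}-2\sum_{i>h}3^{-i}>0.$$
Thus (4.1) and (4.2) give $R$ pairwise independent columns.

These data form the closed manifold $\widetilde M=O(d)\times(S^{d-1})^{n-\alpha(n)}$, of dimension
$$\Delta=\binom d2+(d-1)(n-\alpha(n)).$$
Let $G$ be the product of the group of sign changes of the $\mathbf q_j$ and the automorphism groups of the rooted trees. It has order $2^{d+n-\alpha(n)}$. It acts freely on $\widetilde M$, since a nontrivial tree automorphism permutes distinct columns nontrivially. Let $\pi:\widetilde M\to M=\widetilde M/G$ be the quotient covering.

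The tensors $[\![\mathbf I,\mathbf I,\mathbf C]\!]$ belonging to one orbit differ by signed permutations in modes one and two. An invariant strategy therefore descends to a continuous map on a subset of $M$. If $N$ invariant strategies solve all tensors, Lemma 3.2 gives a cover of $M$ by resolved sets $U_1,\dots,U_N$.

*The covering has a section over each $U_\ell$.* Ratios of the brackets in (1.1) do not depend on the basis of the selected plane. For each $j\in\{1,\dots,d\}$, fix another index $k$ in this range. The nonzero number $[\mathbf c_j,\mathbf c_k]/[\mathbf c_0,\mathbf c_k]$ changes sign with $\mathbf q_j$. It is unaffected by the other sign changes and by tree automorphisms. Requiring it to be positive fixes the sign of $\mathbf q_j$.

With these signs fixed, the numbers $[\mathbf c,\mathbf c_1]/[\mathbf c,\mathbf c_0]$ attached to the leaf columns $\mathbf c$ are distinct by (1.1). Choose the point of the orbit for which their list is lexicographically smallest. The signs and comparisons involved are locally constant, so this defines a continuous section $\sigma_\ell$.

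*If $N\le\Delta$, there is an equivariant map without zeros.* Let $W$ be any real representation of $G$ of dimension $\Delta$. For $x\in\pi^{-1}(U_\ell)$, write $x=g_\ell(x)\sigma_\ell(\pi x)$ with $g_\ell(x)\in G$. Choose $\mathbf w_1,\dots,\mathbf w_N\in W$ so that $g_1\mathbf w_1,\dots,g_N\mathbf w_N$ are independent for all $g_1,\dots,g_N\in G$. This can be done successively, since each vector need only avoid finitely many proper subspaces. If $(\varphi_\ell)$ is a partition of unity subordinate to the cover, then
$$x\mapsto\sum_\ell\varphi_\ell(\pi x)\,g_\ell(x)\mathbf w_\ell$$
is continuous, equivariant and nowhere zero. Hence the vector bundle $(\widetilde M\times W)/G$ over $M$ has a nowhere zero section.

*For a suitable $W$ this is impossible.* Map a point of $\widetilde M$ to the strictly upper triangular part of $(\mathbf q_1\cdots\mathbf q_d)$, together with the last $d-1$ coordinates of each $\mathbf u_w$. Since siblings carry opposite vectors, this is an equivariant map to a representation $W$ of dimension $\Delta$.

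It vanishes exactly when $\mathbf q_j=\pm\mathbf e_j$ for all $j$ and $\mathbf u_w=\pm\mathbf e_1$ for all $w$. These zeros are transverse. On $O(d)$ this is because a skew-symmetric matrix is determined by its strictly upper triangular part. On each sphere, the last $d-1$ coordinates form a chart at $\pm\mathbf e_1$. There are $|G|$ zeros, so they form one orbit.

The bundle therefore has a section with exactly one zero, and this zero is transverse. For a bundle whose rank equals the dimension of its closed base manifold, the parity of the number of zeros of a transverse section is independent of the section [15, Chapter 5]. So there is no nowhere zero section, and $N\ge\Delta+1$.

The upper bound in (a) exceeds this lower bound by $2R-K-1+(K-2)\alpha(R-K)$. This is $O(R+K\log R)$, while $RK-K^2/2\ge RK/2$. The asymptotic statement follows. ∎

## 5. GESD vs. GEVD

A step of GESD needs only two distinct eigenvalues. Since $\mathbf V^{\mathrm T}\mathbf C$ has rank two, every regular subpencil provides them. One might expect a few deterministic strategies to suffice, but regularity alone is costly.

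**Proposition 5.1.** *Let $K=R\ge5$, over either field. For any $\binom{\lfloor(R-1)/2\rfloor}2$ strategies there is an orthogonal tensor on which none selects a regular subpencil. There are $\lfloor R(R-1)/4\rfloor+1$ strategies of which one always does.*

*Proof.* For the second statement, repeat the proof of Theorem 2.1. The condition $\mathbf V^{\mathrm T}\mathbf c_r=\mathbf0$ has real codimension $2\beta$, so more than $D/2$ generic matrices suffice.

For the first, restrict (3.1) to $\mathbf c_R=\mathbf e_R$. The parameter space is then $\mathrm{Fl}_{R-1}$. By Lemma 3.2, strategies which always provide a regular subpencil give an open cover, with a continuous regular choice $E$ on each set.

On such a set, every $L_r$ embeds in $E^*$. Let $1+\eta_1+\eta_2$ be the total Stiefel–Whitney or Chern class of $E^*$, with coefficients in $\mathbb F_2$. The Whitney formula gives $\eta_2=x_r(x_r+\eta_1)$ for every $r$. Since $x_R=0$, we get $\eta_2=0$ and $x_r^2=\eta_1x_r$. Hence $\xi_{rs}=x_rx_s(x_r+x_s)$ vanishes on each set of the cover.

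Put $J=\lfloor(R-3)/2\rfloor$. The product $\prod_{j=1}^J\xi_{2j+1,\,2j+2}^{\,j}$ is a nonzero polynomial, and all its monomials belong to the basis in (F2). It is therefore a nonzero class. It has $\binom{J+1}2$ factors, so (F1) completes the proof. ∎

The random choices allowed in [8] avoid singular subpencils almost surely. There is also an elementary deterministic remedy, since a singular subpencil itself splits the tensor. Let $I=\{r:\mathbf V^{\mathrm T}\mathbf c_r=\mathbf0\}$. For a singular subpencil this is a nonempty proper subset of the indices. The formula for $\mathbf S_i$ gives
$$\ker\mathbf S_1\cap\ker\mathbf S_2=\operatorname{span}\{\mathbf B^{-\mathrm T}\mathbf e_r:r\in I\},$$
$$\{\mathbf z:\mathbf T_k\mathbf z\in\operatorname{ran}\mathbf S_1+\operatorname{ran}\mathbf S_2\text{ for all }k\}=\operatorname{span}\{\mathbf B^{-\mathrm T}\mathbf e_r:r\notin I\},$$
where the $\mathbf T_k$ are the frontal slices of $\mathcal T$. These are complementary joint generalized eigenspaces, as required by the recursion in [8, Section 2].

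With this addition, in exact arithmetic and with no gap threshold, the first two slices of every compressed subtensor of rank at least two give a proper split. The recursion therefore ends after at most $R-1$ subpencils. Restarting GEVD with one continuous strategy after another requires order $RK$ attempts in the worst case.

## 6. Conclusion

We have counted the continuous pencil selection strategies needed to make GEVD succeed on every admissible noiseless tensor. For cubic tensors with $R\ge3$, the count is $\binom R2+1$ over $\mathbb C$, and over $\mathbb R$ for odd $R$. For $3\le K\le R$ it has order $RK$, with leading term $RK-K^2/2$ for real invariant strategies as $K\to\infty$. The example of [8] thus reflects an obstruction which no short list of continuous rules can remove.

Two questions remain. For real cubic tensors of even rank, our bounds differ by $q-1$, where $q$ is the largest power of two dividing $R$. For general $K<R$, we have not determined the leading constant over $\mathbb C$ or without invariance.
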